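# Sharp Jitter Margin for the Mean Optical Transfer Function of Stationary Gaussian Image Motion

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Pointing requirements for an optical payload are written in terms of covariances, but their purpose is to protect the optical transfer function (OTF) and its magnitude, the modulation transfer function (MTF). Pittelkau and McKinley [1] split the image motion over an exposure into displacement, smear, and jitter, and assign a statistical OTF to each component. Seiler, Pittelkau, and Biertümpfel [2] compute the covariances that enter these OTFs for a linear system driven by white noise. The blur due to image motion is then estimated by the product $H_SH_J$ of the smear and jitter OTFs.

For Gaussian motion, this product would be exact if the jitter were independent of the smear and had constant covariance over the exposure. Neither property holds in general, because the jitter is the residual of the same least-squares fit that defines the smear. This Note asks what the smear and jitter covariances guarantee about the true mean OTF.

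Earlier pointing metrics [3, 4] combine smear and jitter in one covariance, called "smitter" in [1]. A Gaussian OTF with that covariance is used, for example, in [5]. Jensen's inequality makes it a lower bound when there is no mean smear, but it is loose when smear dominates. A related independence assumption underlies Fried's short-exposure OTF for atmospheric turbulence [6], and corrections to it have been computed numerically [7]. To our knowledge, no error bound is available for the smear–jitter product.

Let $H$ be the mean OTF of stationary Gaussian image motion after the displacement is removed. The main result is that

$$H_S\,H_J^{\kappa}\le H\le H_S\,H_J^{1/\kappa},\qquad \kappa=1.5550\ldots,$$

for every power spectrum, exposure time, and spatial frequency. The bounds also hold with a mean smear of up to half a spatial period. Neither exponent can be improved, even for stable systems with at most four states. Since $\sqrt\kappa=1.247\ldots$, a margin of about 25% on the rms jitter is necessary and sufficient to make the product a guaranteed lower bound on $H$.

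Two further results are proved for the same class of motion. Without mean smear, the absolute error of the product is always less than 0.08. The product is also the first truncation of an exact formula that uses only the covariances of the smear, smile (quadratic), frown (cubic), and higher components.

Section II defines the model and the OTFs. Section III reduces the bounds to inequalities at a single temporal frequency, proves them, and derives the exact formula. Section IV gives three examples.

## II. Problem Formulation

### A. System Model

The image motion $\boldsymbol p$ is the steady-state output of an asymptotically stable system

$$\dot{\boldsymbol x}=\boldsymbol A\boldsymbol x+\boldsymbol B\boldsymbol u,\qquad \boldsymbol p=\boldsymbol C\boldsymbol x, \tag{1}$$

where $\boldsymbol u$ is zero-mean Gaussian white noise. The proofs of the bounds use only that $\boldsymbol p$ is zero mean, stationary, Gaussian, and mean-square continuous.

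The exposure has duration $T$, center $t_0$, and uniform weighting. We use the normalized time $\tau=2(t-t_0)/T\in[-1,1]$. A deterministic ramp $\tau\boldsymbol s_0/2$ may be added to $\boldsymbol p$, where $\boldsymbol s_0$ is the mean smear vector.

### B. Displacement, Smear, and Jitter

The components defined in [1, 2] are

$$\bar{\boldsymbol p}=\frac12\int_{-1}^1\boldsymbol p\,d\tau,\qquad \bar{\boldsymbol s}=3\int_{-1}^1\tau\boldsymbol p\,d\tau,\qquad \boldsymbol\psi(\tau)=\boldsymbol p(\tau)-\bar{\boldsymbol p}-\frac\tau2\bar{\boldsymbol s}.$$

The covariances of $\bar{\boldsymbol p}$ and $\bar{\boldsymbol s}$ are $\boldsymbol\Sigma_D$ and $\boldsymbol\Sigma_S$. The jitter covariance $\boldsymbol\Sigma_J$ is the average of $\mathbb E[\boldsymbol\psi\boldsymbol\psi^\top]$ over the exposure. We also need the covariance $\boldsymbol V(\tau)$ of $\boldsymbol p(\tau)-\bar{\boldsymbol p}$. At a spatial frequency $\boldsymbol\xi$, define the scalars

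$$v(\tau)=2\pi^2\boldsymbol\xi^\top\boldsymbol V(\tau)\boldsymbol\xi,\quad \lambda_S=2\pi^2\boldsymbol\xi^\top\frac{\boldsymbol\Sigma_S}{12}\boldsymbol\xi,\quad \lambda_J=2\pi^2\boldsymbol\xi^\top\boldsymbol\Sigma_J\boldsymbol\xi,\quad m=\pi\boldsymbol\xi^\top\boldsymbol s_0 .$$

### C. Spectral Form

Let $\nu=\omega T/2$ be the normalized temporal frequency, so that $\nu=\pi$ is one cycle per exposure. The process $\sqrt2\,\pi\,\boldsymbol\xi^\top\boldsymbol p$ has covariance function $\int\cos\nu(\tau-\tau')\,d\mu(\nu)$ for a finite measure $\mu\ge0$ on $[0,\infty)$. The Legendre polynomials $P_k$ and spherical Bessel functions $j_k$ satisfy $\frac12\int_{-1}^1P_k(\tau)e^{i\nu\tau}d\tau=i^kj_k(\nu)$. Hence

$$v(\tau)=\int g\,d\mu,\qquad \lambda_S=\int w_S\,d\mu,\qquad \lambda_J=\int w_J\,d\mu, \tag{2}$$

where, with $j_k=j_k(\nu)$,

$$g=|e^{i\nu\tau}-j_0|^2=1+j_0^2-2j_0\cos\nu\tau,\qquad w_S=3j_1^2,\qquad w_J=1-j_0^2-3j_1^2 .$$

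Up to normalization, $w_S$ and $w_J$ are the weighting functions of [1]. The function $g$ is even in $\tau$, and its mean over $[0,1]$ is $w_S+w_J$. The standard recurrences [8] give

$$j_0'=-j_1,\qquad \frac{3j_1}{\nu}=j_0+j_2,\qquad j_2'=j_1-\frac{3j_2}{\nu},\qquad w_J'=4j_1j_2 . \tag{3}$$

Let $\nu_1=4.4934\ldots<\nu_2<\cdots$ be the positive zeros of $j_1$. The largest sidelobe of $j_0=\sin\nu/\nu$ defines the constants

$$c=\max_{\nu\ge\pi}|j_0|=-j_0(\nu_1)=0.21723\ldots,\qquad \kappa=\frac{1+c}{1-c}=1.5550\ldots$$

### D. Optical Transfer Functions

The OTF of one exposure, with its displacement removed, is

$$K=\frac12\int_{-1}^1\exp\!\Big(-2\pi i\,\boldsymbol\xi^\top\big[\boldsymbol p(\tau)-\bar{\boldsymbol p}+\tfrac\tau2\boldsymbol s_0\big]\Big)d\tau .$$

Its mean is the OTF of a large stack of registered frames. For Gaussian motion,

$$H=\mathbb E[K]=\int_0^1\cos(m\tau)\,e^{-v(\tau)}d\tau . \tag{4}$$

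Any lower bound on $H$ is also a lower bound on the mean single-frame MTF $\mathbb E|K|$. The statistical smear and jitter OTFs are

$$H_S=\int_0^1\cos(m\tau)\,e^{-3\lambda_S\tau^2}d\tau,\qquad H_J=e^{-\lambda_J}. \tag{5}$$

Thus the product $H_SH_J$ replaces $v(\tau)$ by $3\lambda_S\tau^2+\lambda_J$. Raising $H_J$ to a power is the same as scaling $\boldsymbol\Sigma_J$.

## III. Bounds on the Mean OTF

We derive two pairs of bounds. The first scales the jitter covariance and leaves the smear covariance unchanged.

**Theorem 1.** *For the Gaussian model of Section II, if $|\boldsymbol\xi^\top\boldsymbol s_0|\le1/2$, then*

$$H_SH_J^{\kappa}\le H\le H_SH_J^{1/\kappa}. \tag{6}$$

*The exponent $\kappa$ cannot be decreased, and the exponent $1/\kappa$ cannot be increased, even for systems (1) with at most four states and $\boldsymbol s_0=\boldsymbol 0$.*

The condition on $\boldsymbol s_0$ allows one pixel of mean smear at all spatial frequencies up to half a cycle per pixel.

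The second pair transfers variance between smear and jitter, which is tighter at low spatial frequency. Let $\Lambda=\lambda_S+\lambda_J$ and

$$\Pi(\eta)=e^{-\eta}\int_0^1e^{-3(\Lambda-\eta)\tau^2}d\tau,\qquad 0\le\eta\le\Lambda .$$

For $\boldsymbol s_0=\boldsymbol 0$, the product is $\Pi(\lambda_J)$ and the smitter OTF is $\Pi(\Lambda)$.

**Theorem 2.** *For the Gaussian model of Section II with $\boldsymbol s_0=\boldsymbol 0$,*

$$\Pi\big(\min\{2\lambda_J,\Lambda\}\big)\le H\le\Pi(\lambda_J/2),\qquad |H-H_SH_J|<0.08 . \tag{7}$$

The OTF is nonlinear in the spectrum, but averages of $v$ over subsets of the exposure are linear in it. They can therefore be bounded one frequency at a time. Let $\langle\cdot\rangle_E$ denote the average over a set $E\subset[0,1]$ of measure $\alpha>0$. Sections III.A and III.B show that, for all $\nu\ge0$, all $\tau\in[0,1]$, and all such $E$,

$$g\le3w_S\tau^2+\kappa w_J, \tag{8}$$

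$$\langle g\rangle_E\ge w_S\alpha^2+w_J/\kappa, \tag{9}$$

$$\langle g\rangle_{[0,\alpha]}\le(w_S-w_J)\alpha^2+2w_J, \tag{10}$$

$$\langle g\rangle_E\ge(w_S+w_J/2)\alpha^2+w_J/2. \tag{11}$$

Section III.C converts these inequalities into Eqs. (6) and (7), and Section III.D proves optimality.

### A. Frequencies Below One Cycle per Exposure

All terms vanish at $\nu=0$, so let $0<\nu\le\pi$. Take $\delta=1-j_0\in(0,1]$ as the independent variable. The derivative $d\delta/d(\nu^2)=j_1/(2\nu)$ is positive, and it is decreasing because $(j_1/\nu)'=-j_2/\nu<0$. Hence $\nu^2$ is an increasing convex function of $\delta$.

Equation (3) and the expansion $j_2/j_1=\sum_k2\nu/(\nu_k^2-\nu^2)$ [8, §15.41] give

$$\frac{dj_2}{d\delta}=1-\frac{3j_2}{\nu j_1}=1-\sum_{k\ge1}\frac{6}{\nu_k^2-\nu^2}.$$

The right side is decreasing and concave in $\nu^2$, and therefore in $\delta$. So is its running mean $j_2/\delta$, which equals $2/5$ at $\delta=0$ and $3/\pi^2>3/10$ at $\delta=1$. Thus $2/5-\delta/10\le j_2/\delta\le2/5$. Integrate $dw_J/d\delta=4j_2$ to get

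$$\tfrac{2}{15}\delta^2(6-\delta)\le w_J\le\tfrac45\delta^2. \tag{12}$$

Set $b=3j_1/\nu=j_0+j_2$. Then $b\ge1-0.6\delta-0.1\delta^2>0$, so

$$j_0-b^2\le0.2\delta-0.16\delta^2-0.12\delta^3\le0.21\,\delta j_0 .$$

The last step holds because the difference is $\delta(1-5\delta+12\delta^2)/100\ge0$. With $\theta=\nu\tau$, define

$$q(\tau)=g-3w_S\tau^2=\delta^2+2j_0(1-\cos\theta)-b^2\theta^2 .$$

Since $\theta^2<10$, we have $2(1-\cos\theta)\le\theta^2-\theta^4/12+\theta^6/360\le\theta^2-\theta^4/18$. Maximize over $\theta^2$ and use Eq. (12) to obtain

$$q\le\delta^2+j_0\Big(0.21\,\delta\theta^2-\frac{\theta^4}{18}\Big)\le\delta^2+\frac{j_0\delta^2}{5}=\frac{\delta^2(6-\delta)}5\le\frac32w_J .$$

This proves Eq. (8).

Next, $q$ is concave in $\tau^2$, because $dq/d(\tau^2)=\nu^2[j_0(\nu)j_0(\nu\tau)-b^2]$ is nonincreasing. Its running mean $M(\alpha)=\int_0^1q(\alpha y)\,dy$ is therefore concave in $\alpha^2$. The endpoint values are $M(0)=\delta^2\ge w_J$ and $M(1)=w_J$, so $M\ge w_J$. Since $g$ is nondecreasing in $\tau$,

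$$\langle g\rangle_E\ge\langle g\rangle_{[0,\alpha]}=w_S\alpha^2+M(\alpha)\ge w_S\alpha^2+w_J .$$

This proves Eqs. (9) and (11).

Finally, the Cauchy–Schwarz inequality applied to $j_1=\int_0^1\tau\sin\nu\tau\,d\tau$ gives

$$q(1)+w_J=4\int_0^1\sin^2\nu\tau\,d\tau-12j_1^2\ge0 .$$

As a function of $\alpha^2$, $M$ lies below its tangent at 1. Hence

$$M(\alpha)\le w_J+\tfrac12(1-\alpha^2)\big(w_J-q(1)\big)\le(2-\alpha^2)w_J,$$

which is Eq. (10).

### B. Frequencies Above One Cycle per Exposure

Let $\nu\ge\pi$ and $r=|j_0|\le c$. We first show that

$$(1+r)^2\le\kappa w_J . \tag{13}$$

On an interval $[k\pi,(k+1)\pi]$ with $k\ge1$, write $r=\varepsilon j_0$ with $\varepsilon=(-1)^k$. Let $G=\kappa w_J-(1+r)^2$. By Eq. (3),

$$G'=-2r'\,(1+r+2\kappa\varepsilon j_2).$$

The Cauchy–Schwarz inequality applied to $j_2=-\int_0^1P_2(\tau)\cos\nu\tau\,d\tau$ gives

$$j_2^2\le\frac15\int_0^1\cos^2\nu\tau\,d\tau=\frac{1+j_0\cos\nu}{10}\le\frac{1+r}{10}. \tag{14}$$

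Since $\kappa^2<5/2$, it follows that $2\kappa|j_2|<1+r$. Thus $G'$ and $r'$ have opposite signs. Now $r'>0$ at the left endpoint and $r'<0$ at the right endpoint, so $G$ is minimized at an interior point where $r'=0$. There $j_1=0$ and $G=(1+r)(\kappa+1)(c-r)\ge0$. This proves Eq. (13).

We have $(1-r)^2\le g\le(1+r)^2$, so Eq. (8) follows at once. For Eq. (9), put $\rho=(1+r)/(1-r)\in[1,\kappa]$. The function $(\rho-1)/\rho^2$ increases on $[1,2]$, so Eq. (13) gives

$$\Big(1-\frac1\kappa\Big)w_J\ge\frac{\kappa-1}{\kappa^2}(1+r)^2\ge\frac{\rho-1}{\rho^2}(1+r)^2=2r(1-r).$$

Because $w_S+w_J=1-r^2$, this is equivalent to $(1-r)^2\ge w_S+w_J/\kappa$, which implies Eq. (9).

For Eq. (10), the averages of $g$ over $[0,\alpha]$ and $[\alpha,1]$ differ by at most $4r$. Therefore

$$\langle g\rangle_{[0,\alpha]}-(w_S+w_J)\le4r(1-\alpha)\le4r(1-\alpha^2).$$

It remains to check that $4r\le w_J-w_S$. Equation (13) and $2/\kappa>5/4$ give

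$$w_J-w_S\ge\tfrac54(1+r)^2-1+r^2=4r+\tfrac14(1-3r)^2 .$$

For Eq. (11), the cases $r=0$ and $\alpha=1$ are immediate. Otherwise let $f=\varepsilon\cos\nu\tau$. It satisfies $|f|\le1$ and has mean $r$. By Eq. (14), its variance is at most $(1+r)/2-r^2\le9/16$. With $D=\langle f\rangle_E-r$, we have $\langle g\rangle_E=w_S+w_J-2rD$. Since $w_S+w_J/2\ge(1-r^2)/2$, it suffices to show that

$$\frac{D}{1-\alpha^2}\le\frac{1-r^2}{4r}. \tag{15}$$

The right side exceeds 1 because $r\le c<3/13$. There are three cases.

1. If $\alpha\le1/2$, use $D\le1-r$. The left side is at most $4(1-r)/3$, which suffices for $r\le3/13$.
2. If $1/2\le\alpha\le3/4$, use $\alpha D=\int_0^1(\mathbf 1_E-\alpha)(f-r)\,d\tau\le\frac34\sqrt{\alpha(1-\alpha)}$. The log-concave function $(1+\alpha)\sqrt{\alpha(1-\alpha)}$ is at least $3/4$ at both ends of this range, so the left side is at most 1.
3. If $\alpha\ge3/4$, use $f\ge-1$ outside $E$ to get $\alpha D\le(1+r)(1-\alpha)$. The left side is at most $16(1+r)/21<1$.

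### C. Rearrangement of the Exposure

Integrate Eqs. (8)–(11) against $\mu$. By Eq. (2), they hold with $(g,w_S,w_J)$ replaced by $(v,\lambda_S,\lambda_J)$. Shrinking $E$ to a point in Eq. (9) gives, together with Eq. (8),

$$\lambda_J/\kappa\le v(\tau)\le3\lambda_S\tau^2+\kappa\lambda_J . \tag{16}$$

For $|m|\le\pi/2$, the weight $\cos m\tau$ is nonnegative and nonincreasing on $[0,1]$. The lower bound in Eq. (6) therefore follows from Eqs. (4) and (16).

The other bounds use a classical majorization argument [9, 10]. Suppose that $f$ and $W$ are bounded, $f$ is nondecreasing, and $F(\alpha)=\int_0^\alpha(f-W)\,d\tau\ge0$ for all $\alpha$. Then

$$\int_0^1\cos(m\tau)e^{-f}d\tau\le\int_0^1\cos(m\tau)e^{-W}d\tau . \tag{17}$$

Indeed, $h=\cos(m\tau)e^{-f}$ is nonnegative and nonincreasing. The right side minus the left side is

$$\int_0^1h\,(e^{f-W}-1)\,d\tau\ge\int_0^1hF'\,d\tau=h(1)F(1)+\int_0^1F\,d(-h)\ge0 .$$

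Let $v^*$ be the nondecreasing rearrangement of $v$ on $[0,1]$. Then $\int_0^\alpha v^*d\tau$ is the minimum of $\int_Ev\,d\tau$ over sets of measure $\alpha$. The integral of a product is largest when its factors are similarly ordered [9, Ch. X], so $H\le\int_0^1\cos(m\tau)e^{-v^*}d\tau$. By Eqs. (9) and (11), we may apply Eq. (17) with $f=v^*$ and either

$$W=3\lambda_S\tau^2+\lambda_J/\kappa\qquad\text{or}\qquad W=3(\lambda_S+\lambda_J/2)\tau^2+\lambda_J/2 .$$

These choices give the upper bounds in Eqs. (6) and (7).

Now let $m=0$. If $\lambda_S\ge\lambda_J$, then Eq. (10) allows Eq. (17) with $f=3(\lambda_S-\lambda_J)\tau^2+2\lambda_J$ and $W=v$. This gives $H\ge\Pi(2\lambda_J)$. Otherwise, Jensen's inequality gives $H\ge e^{-\Lambda}=\Pi(\Lambda)$.

For the absolute error, let $\beta=3(\Lambda-\eta)$. Integration by parts yields

$$-e^{\eta}\,\Pi'(\eta)=\int_0^1(1-3\tau^2)e^{-\beta\tau^2}d\tau=2\beta\int_0^1\tau^2(1-\tau^2)e^{-\beta\tau^2}d\tau\ge0 .$$

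Use $1-\tau^2\le\frac23e^{(1-3\tau^2)/2}$ and extend the integral to infinity. The result is at most

$$\frac{\sqrt{\pi e}}{3}\,\frac{\beta}{(\beta+3/2)^{3/2}}\le\frac{\sqrt{8\pi e}}{27}<0.31,$$

with the maximum at $\beta=3$. Both $e^{-\lambda_J/2}-e^{-\lambda_J}$ and $e^{-\lambda_J}-e^{-2\lambda_J}$ are at most $1/4$. Hence both bounds on $H$ in Eq. (7) lie within $0.31/4<0.08$ of $\Pi(\lambda_J)$. This proves Theorem 2. Since $\Pi$ is nonincreasing, its lower bound is never worse than the smitter bound.

### D. Optimality of the Margin

Take scalar motion with $s_0=0$, and define the exponent $\gamma$ by $H=H_SH_J^\gamma$. As $\xi\to\infty$, Eqs. (4) and (5) give $-\ln H/(2\pi^2\xi^2)\to\min_\tau V$ and $\ln H_S/\xi^2\to0$. Thus

$$\gamma\to\gamma_\infty=\frac{\min_\tau V(\tau)}{\Sigma_J}.$$

Consider a noise-driven second-order mode with unit variance and natural frequency $2\nu/T$. As its damping tends to zero, its covariance function tends to $\cos\nu(\tau-\tau')$ uniformly on the exposure. Hence $V\to g$ uniformly and $\Sigma_J\to w_J$. At $\nu=\nu_1$, which is 1.43 cycles per exposure, the limits are

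$$V=1+c^2+2c\cos\nu_1\tau,\qquad \Sigma_J=1-c^2 .$$

The minimum of $V$ is $(1-c)^2$, at $\tau=\pi/\nu_1$. Thus $\gamma_\infty\to1/\kappa$ along stable two-state systems.

Now add an independent mode of normalized frequency $\epsilon$ and variance $c\nu_1^2/\epsilon^2$. Let its damping, and then $\epsilon$, tend to zero. Since $g/\epsilon^2\to\tau^2$ uniformly and $w_J/\epsilon^2\to0$, this mode becomes a random ramp that adds no jitter. The limits are

$$V=1+c^2+2c\big(\cos\nu_1\tau+\tfrac12\nu_1^2\tau^2\big),\qquad \Sigma_J=1-c^2 .$$

The minimum is now $(1+c)^2$, at $\tau=0$. Thus $\gamma_\infty\to\kappa$ along stable four-state systems. Any improved exponent therefore fails for one of these systems at a finite spatial frequency. This completes the proof of Theorem 1.

### E. Smile, Frown, and Higher Components

Let $\boldsymbol a_k$ be the coefficient of $P_k$ in the Legendre expansion of $\boldsymbol p$, and define $\boldsymbol\Sigma_k=\mathbb E[\boldsymbol a_k\boldsymbol a_k^\top]/(2k+1)$. Then $\boldsymbol\Sigma_1=\boldsymbol\Sigma_S/12$ and $\sum_{k\ge2}\boldsymbol\Sigma_k=\boldsymbol\Sigma_J$. Smile and frown are $k=2$ and $k=3$. Set

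$$\lambda_k=2\pi^2\boldsymbol\xi^\top\boldsymbol\Sigma_k\boldsymbol\xi=\int(2k+1)j_k^2\,d\mu .$$

Giving each component its own OTF factor does not repair the product. By Jensen's inequality, the factor $\int_0^1\exp[-(2k+1)\lambda_kP_k^2]\,d\tau$ is at least the factor $e^{-\lambda_k}$ that it replaces. An estimate that is already too high can only increase. The correct refinement uses the polynomials

$$\phi_k(\tau)=1-2y_+P_k(1-2y_+^2)-2y_-P_k(1-2y_-^2),\qquad y_\pm=\frac{1\pm\tau}2 .$$

The first two are $\phi_1=3\tau^2$ and $\phi_2=(5+6\tau^2-15\tau^4)/4$. Let $H_n$ be Eq. (4) with $v$ replaced by

$$v_n=\max\Big\{\lambda_J/\kappa,\ \ 3\lambda_S\tau^2+\lambda_J+\sum_{k=2}^n\lambda_k(\phi_k-1)\Big\},$$

so that $H_1=H_SH_J$.

**Theorem 3.** *For the Gaussian model of Section II, with any $\boldsymbol s_0$, $\boldsymbol\xi$, and $n\ge1$,*

$$\boldsymbol V(\tau)=\sum_{k\ge1}\phi_k(\tau)\boldsymbol\Sigma_k,\qquad |H-H_n|\le\frac{2e^{-\lambda_J/\kappa}}{\sqrt{2n+3}}\sum_{k>n}\lambda_k\le\frac{1.15}{\sqrt{2n+3}} . \tag{18}$$

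The components are generally correlated, yet no cross-covariance appears in Eq. (18).

To prove the theorem, use Gegenbauer's addition theorem [8, §11.41] in the form

$$\sum_{k\ge0}(2k+1)j_k(\nu)^2P_k(1-2y^2)=j_0(2\nu y),\qquad0\le y\le1 .$$

Apply it at $y=0$ and $y=y_\pm$, and use $y_+j_0(2\nu y_+)+y_-j_0(2\nu y_-)=j_0(\nu)\cos\nu\tau$. This gives

$$g=j_0^2+\sum_{k\ge0}(2k+1)j_k^2\phi_k .$$

The $k=0$ term cancels $j_0^2$ because $\phi_0=-1$. Since $|\phi_k|\le3$, the series can be integrated termwise against $\mu$. The result holds for every $\boldsymbol\xi$, which proves the matrix identity.

By Eq. (16), both $v$ and $v_n$ are at least $\lambda_J/\kappa$, and $|v-v_n|\le\sum_{k>n}\lambda_k|\phi_k-1|$. Moreover,

$$\int_0^1|\phi_k-1|\,d\tau\le4\int_0^1y\,|P_k(1-2y^2)|\,dy=\int_{-1}^1|P_k|\,d\tau\le\frac2{\sqrt{2k+1}} .$$

The error bounds follow from $|e^{-v}-e^{-v_n}|\le e^{-\lambda_J/\kappa}|v-v_n|$ and $2\lambda_Je^{-\lambda_J/\kappa}\le2\kappa/e<1.15$.

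## IV. Numerical Examples

The first example determines the margin for first-order processes. The second compares the bounds with an exact OTF. The third certifies an OTF from published covariances alone. All three have $\boldsymbol s_0=\boldsymbol 0$.

### A. First-Order Pointing Process

Consider the process $\dot p=ap+\sqrt{2|a|}\,u$ with $a<0$, and let $z=|a|T$. Direct integration gives

$$V(\tau)=1+\Sigma_D-\frac4z\Big(1-e^{-z/2}\cosh\frac{z\tau}2\Big).$$

This function increases on $[0,1]$, and $Q=V-\tau^2\Sigma_S/4$ is convex in $\tau^2$ with mean $\Sigma_J$. Substitute the closed-form covariances of [2, Sec. IV.A] to obtain

$$\begin{aligned}\tfrac12z^4e^z\,[\Sigma_J-Q(1)]&=e^z(z^3-4z^2+24)-(z^3+8z^2+24z+24)\\&=\sum_{n\ge5}\big[24+n(n-1)(n-6)\big]\frac{z^n}{n!},\end{aligned}$$

$$\begin{aligned}z^4e^z\,[5\Sigma_J-4Q(0)]&=e^z(z^4-12z^3+48z^2-120)-16z^3e^{z/2}+12z^2+120z+120\\&=\sum_{n\ge7}\big[n(n-1)(n^2-17n+78)-120-2^{7-n}n(n-1)(n-2)\big]\frac{z^n}{n!}.\end{aligned}$$

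All the coefficients are positive. In the second series, the bracket equals 6 for $n=7$ and is at least $336-120-168$ for $n\ge8$.

Convexity now gives $Q\le5\Sigma_J/4$. The running mean of $Q$ is convex in $\alpha^2$, equals $\Sigma_J$ at $\alpha=1$, and has negative slope there. It is therefore at least $\Sigma_J$. The argument of Section III.C yields

$$H_SH_J^{5/4}\le H\le H_SH_J .$$

Thus the product never underestimates the mean OTF of a first-order process. The exponent $5/4$ is optimal because $\gamma_\infty=Q(0)/\Sigma_J\to5/4$ as $z\to0$. At $z=3$, near the smear maximum found in [2], $\gamma_\infty=1.233$.

### B. Lightly Damped Mode with Drift

Take the undamped limit of a mode at one cycle per exposure with variance $\sigma^2$. Add an independent Gaussian ramp with smear covariance $12\sigma^2$. With $\lambda=2\pi^2\sigma^2\xi^2$,

$$v=\lambda(1+3\tau^2),\qquad\lambda_S=\lambda(1+3/\pi^2),\qquad\lambda_J=\lambda(1-3/\pi^2).$$

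All the OTFs in Table 1 reduce to error functions and exponentials.

**Table 1. Exact OTF, product estimate, and lower bounds**

| $\lambda$ | $H$ | $H_SH_J$ | $\gamma$ | Eq. (6), lower | Eq. (7), lower | Smitter |
|---|---|---|---|---|---|---|
| 0.5 | 0.402 | 0.426 | 1.16 | 0.351 | 0.381 | 0.368 |
| 1 | 0.186 | 0.222 | 1.26 | 0.151 | 0.154 | 0.135 |
| 2 | 0.049 | 0.079 | 1.34 | 0.036 | 0.028 | 0.018 |

The extreme exponents of Section III.D arise where the OTF is very small. Here the product is already about 20% too high at $H=0.186$. That row also shows that the constant 0.08 in Eq. (7) cannot be reduced below 0.036.

### C. Multi-Input Multi-Output Example

The example in [2, Sec. IV.B] has $\Sigma_S=184.5$ and $\Sigma_J=3.244$ along its first axis. Take $\boldsymbol\xi$ along that axis with $2\pi^2|\boldsymbol\xi|^2=0.05$. The product estimate is 0.480. For Gaussian input noise, Eq. (7) certifies

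$$0.448\le H\le0.500$$

without further use of the dynamics. The smitter bound certifies only $H\ge0.394$.

## V. Conclusion

For stationary Gaussian image motion, the smear and jitter covariances bound the mean OTF from both sides. Multiplying the jitter covariance by $\kappa=1.5550\ldots$ makes the smear–jitter product a lower bound, and dividing by $\kappa$ makes it an upper bound, provided the mean smear is at most half a spatial period. Both factors are optimal and are set by a lightly damped mode at 1.43 cycles per exposure. The covariances of the higher Legendre components remove the remaining uncertainty.

The lower bounds also apply to the mean single-frame MTF, but optimality is established only for the mean OTF. The constant 0.08 and the convergence rate in Eq. (18) are not claimed to be optimal. Non-Gaussian motion, including tones of fixed amplitude, is not covered.
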